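# On the size of branch-and-cut trees for low autocorrelation binary sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study branch-and-cut algorithms, with branching on variables, for the low autocorrelation binary sequence problem of length $n$. Running intersection inequalities have been reported to be ineffective on this quartic benchmark. We first prove that all local cutting planes share this weakness: if the node relaxations are no stronger than the Sherali–Adams relaxation on $o(n/\log^3 n)$ variables, then every branching rule needs $2^{n-o(n)}$ nodes. We then introduce spectral inequalities, a family of dense valid inequalities for the multilinear polytope. They have a compact extended formulation and are implied by the second-order Lasserre relaxation. With these cuts, best-first search with any branching rule uses $2^{O(n/\log^{1/4}(2+F_n))}$ nodes, where $F_n$ is the optimal merit factor. The main theorem of a recent preprint on ultraflat polynomials implies that $F_n\to\infty$. Given that theorem, the problem can be solved exactly in deterministic time $2^{o(n)}$. The results are asymptotic, and we claim no speedup at benchmark sizes.

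**Keywords** Branch-and-cut · Polynomial optimization · Multilinear polytope · Low autocorrelation binary sequences · Sherali–Adams hierarchy · Subexponential algorithms

**Mathematics Subject Classification** 90C09 · 90C22 · 90C57

## 1 Introduction

The value of a family of cutting planes lies in its effect on the search tree. Del Pia, Khajavirad and Sahinidis [7] embedded running intersection inequalities [5] in the solver `BARON` and obtained large gains on random and computer vision instances. They also report that the cuts may bring no visible gain on dense hypergraphs, and they cite the autocorrelation instances of [19] as an example. We ask whether a larger family of local cuts would help on these instances and, if not, which cuts would.

**Autocorrelation instances** For $s\in\{\pm1\}^n$, $n\ge 2$, let

$$C_d(s)=\sum_{j=1}^{n-d}s_js_{j+d},\qquad f(s)=\sum_{d=1}^{n-1}C_d(s)^2 .$$

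The *low autocorrelation binary sequence problem* (LABS) is to compute $f_n^*=\min_s f(s)$ [2, 11]. It is the full-range case of the benchmark family in [19]. The *merit factor* of $s$ is $n^2/(2f(s))$, and we write $F_n=n^2/(2f_n^*)$.

**Exact algorithms and lower bounds** The branch-and-bound algorithm of Packebusch and Mertens [17] has an empirical running time of order $n\,1.73^n$ and solves LABS for $n\le66$. Dual certificates have recently extended this range to $n\le71$ [3]. Convex reformulations have also been applied to these instances [9]. The apparent exponential difficulty of LABS has made it a test case for quantum optimization [20]. We are not aware of an earlier subexponential exact algorithm. Exponential lower bounds for branch-and-bound go back to Jeroslow [14] and mostly concern specially constructed or random instances; see [8].

**Flat polynomials** Let $S(\theta)=\sum_{j=1}^n s_je^{\mathrm ij\theta}$. Then

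$$2f(s)=\frac1{2\pi}\int_0^{2\pi}\big(|S(\theta)|^2-n\big)^2\,d\theta. \tag{1}$$

Golay [11] argued heuristically that $F_n$ is bounded. The following result, from a recent preprint, contradicts this.

**Theorem A** ([16]) *For every $\varepsilon\in(0,1)$ and every sufficiently large $n$, there is $s\in\{\pm1\}^n$ such that $(1-\varepsilon)\sqrt n\le|S(\theta)|\le(1+\varepsilon)\sqrt n$ for all $\theta$.*

By (1), Theorem A gives $F_n\to\infty$. We quote it without proof and use it only in Corollary 2.

**Our contribution** We prove two bounds on the tree size, each valid for every rule that branches on the variables $s_j$.

1. Suppose that every node is bounded by the Sherali–Adams relaxation on $k$ variables, or by a weaker one. Then the tree has $2^{n-O(n^{3/4})}$ leaves for fixed $k$, and $2^{n-o(n)}$ leaves for $k=o(n/\log^3n)$ (Theorem 1). Running intersection inequalities are covered by $k=10$.
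2. Suppose that every node relaxation implies our spectral inequalities, as the second-order Lasserre relaxation does. Then best-first search uses $2^{O(n/\log^{1/4}(2+F_n))}$ nodes (Theorems 2 and 3).

It follows unconditionally that, for any threshold $\tau=o(n^2)$, all sequences with $f(s)\le\tau$ can be listed in time $2^{o(n)}$. With Theorem A, LABS itself can be solved in time $2^{o(n)}$, and the choice of cuts changes the tree size from $2^{n-o(n)}$ to $2^{o(n)}$.

Several ingredients come from earlier work. Rounding locally defined Gaussian vectors is a technique of Charikar, Makarychev and Makarychev [4]. We combine it with random sinusoids and a restricted isometry theorem of Haviv and Regev [13]. Erdélyi [10] proved that the phase of an ultraflat unimodular polynomial is nearly linear at scale $1/n$. Our Lemma 1 is a counterpart of this fact that assumes only a small value of $f$ and holds for fractional points. The counting in Sect. 5 uses Maurey's empirical method [18].

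**Organization** Section 2 defines the relaxations and search trees. Section 3 proves the lower bound. Section 4 introduces spectral inequalities and proves their validity. Section 5 derives the upper bound and the algorithm.

## 2 Relaxations and search trees

Logarithms are natural. Unless stated otherwise, the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

Let $\mathcal T$ be the family of nonempty subsets of $[n]$ with at most four elements. Write $s_T=\prod_{j\in T}s_j$ and

$$\mathrm{MP}=\operatorname{conv}\big\{(s_T)_{T\in\mathcal T}: s\in\{\pm1\}^n\big\}.$$

The substitution $s_j=2x_j-1$ identifies MP with the multilinear polytope of the hypergraph containing all edges of size at most four. It preserves the set of variables that an inequality involves. The multilinear polytope of the instance is an affine image of MP.

For $z\in\mathbb R^{\mathcal T}$, put $z_\emptyset=1$ and $z_j=z_{\{j\}}$. Let $\mathcal E_z$ be the linear functional on polynomials of degree at most four on $\{\pm1\}^n$ given by $\mathcal E_z[s_T]=z_T$. The linearized objective is $f(z):=\mathcal E_z[f]$.

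A set $\{a<b<c<d\}$ is an *additive quadruple* if $a+d=b+c$. Expanding (1) gives

$$f(s)=\binom n2+2\sum_{a<b,\ b-a\text{ even}}s_as_b+4\sum_{Q\text{ additive quadruple}}s_Q. \tag{2}$$

We use two standard relaxations of MP; see [15, 21].

- For $4\le k\le n$, the *Sherali–Adams relaxation* $\mathrm{SA}_k$ consists of the $z$ for which there are probability distributions $\mu_W$ on $\{\pm1\}^W$, $|W|\le k$, that are consistent under marginalization and satisfy $z_T=\mathbb E_{\mu_T}s_T$.
- The *second-order Lasserre relaxation* SD consists of the $z$ with $\mathcal E_z[p^2]\ge0$ for all real polynomials $p$ of degree at most two.

A node of a search tree is a partial assignment $w\in\{\pm1\}^{[n]\setminus U}$, where $U$ is its set of free variables. Its *subcube* is the set of completions of $w$. Branching fixes one free variable in both ways.

Each node carries a relaxation $R(w)$. This set contains the points $(s_T)_{T\in\mathcal T}$ of the subcube and satisfies $z_j=w_j$ for $j\notin U$. The *bound* of the node is the infimum of $f(z)$ over $R(w)$. Nodes without free variables are evaluated exactly.

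For $z\in\mathbb R^{\mathcal T}$, define $z^w$ by $z^w_T=w_{T\setminus U}\,z_{T\cap U}$. The two relaxations of the subproblem at $w$ are

$$\mathrm{SA}_k(w)=\{z^w:z\in\mathrm{SA}_k\},\qquad \mathrm{SD}(w)=\{z^w:z\in\mathrm{SD}\}.$$

Fixing variables maps squares to squares, so $\mathrm{SD}(w)\subseteq\mathrm{SD}$.

**Definition 1** A search tree is *$k$-local* if $R(w)\supseteq\mathrm{SA}_k(w)$ at every node $w$.

Consider an inequality that is valid on the subcube of $w$ and involves a set $W$ of at most $k$ free variables. Averaging it under $\mu_W$ shows that it is valid for $\mathrm{SA}_k(w)$. Hence a $k$-local tree may use all such inequalities at every node.

For $k=4$, this covers the standard linearization and the complete edge relaxation [6]. In rank four, a running intersection inequality has at most three neighbors [7, Lemma 1], each with at most two variables outside the center. These inequalities are therefore covered by $k=10$. The multilinear cuts of [1] are covered whenever their components have at most $k$ variables.

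## 3 A lower bound for local inequalities

In this section, let

$$\kappa=\min\{k^2,\ k\log^2k\,\log n\}.$$

We construct one point of $\mathrm{SA}_k$ that is negative on all the quartic terms of (2).

**Proposition 1** *There is $z^*\in\mathrm{SA}_k$ such that $z_T^*=0$ for $1\le|T|\le3$, and $z_Q^*\le-\Omega(1/\kappa)$ for every additive quadruple $Q$.*

**Proof** For $u\in\mathbb C^n$, write $\hat u(\theta)=\sum_ju_je^{\mathrm ij\theta}$, and let $|u|$ be the Euclidean norm.

*Choice of frequencies.* There are $\theta_1,\dots,\theta_M$ and $K\ge M$, with $M/K^2=\Omega(1/\kappa)$, such that

$$\sum_{t=1}^M|\hat u(\theta_t+\alpha)|^2\le K|u|^2 \tag{3}$$

for all real $\alpha$ and all $u\in\mathbb C^n$ with at most $k$ nonzero entries. Replacing $u_j$ by $u_je^{\mathrm ij\alpha}$ reduces this claim to $\alpha=0$.

By Cauchy–Schwarz we may take $M=1$ and $K=k$. Alternatively, by [13, Theorem 1.1], there are $M=O(k\log^2k\log n)$ frequencies in $(2\pi/n)\mathbb Z$ such that $\frac1M\sum_t|\hat u(\theta_t)|^2$ lies between $\frac12|u|^2$ and $\frac32|u|^2$ for all such $u$. In this case we take $K=2M$. The better of the two choices proves the claim.

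*Local distributions.* Let $\varepsilon\in(0,1)$ be a small absolute constant, and put $\eta=\varepsilon/\sqrt K$. Let $\alpha,\phi_1,\dots,\phi_M$ be independent and uniform in $[0,2\pi)$, and set

$$Y_j=\eta\sum_{t=1}^M\cos\big((\theta_t+\alpha)j+\phi_t\big).$$

Fix $W$ with $|W|\le k$. Given $\alpha$, let $Z$ be a centered Gaussian vector in $\mathbb R^W$, independent of the $\phi_t$, with

$$\operatorname{Var}\langle u,Z\rangle=|u|^2-\frac{\eta^2}2\sum_t|\hat u(\theta_t+\alpha)|^2\qquad\forall u\in\mathbb R^W.$$

This quadratic form is nonnegative by (3), so $Z$ exists.

Put $X_j=Y_j+Z_j$. Given $X$, draw independent signs $s_j$, $j\in W$, with means $\sin X_j$, and let $\mu_W$ be their law. The covariance formula does not depend on $W$. Hence these laws are consistent and define a point $z^*\in\mathrm{SA}_k$.

*Moments.* Define

$$J(x)=e^{x^2/4}\,\mathbb E\,e^{\mathrm ix\cos\phi_1}=1-x^4/64+O(x^6)\qquad(x\to0).$$

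The characteristic function of $X$ is

$$\chi(u)=e^{-|u|^2/2}\ \mathbb E_\alpha\prod_tJ\big(\eta|\hat u(\theta_t+\alpha)|\big).$$

Writing each sine in terms of exponentials, we get

$$z_T^*=(2\mathrm i)^{-|T|}\sum_{u\in\{\pm1\}^T}u_T\,\chi(u). \tag{4}$$

Since $\chi$ is even, (4) vanishes when $|T|$ is odd.

If $T=\{a,b\}$, then $|\hat u(\theta)|^2=2+2u_au_b\cos((a-b)\theta)$. Shifting $\alpha$ by $\pi/(a-b)$ has the same effect as changing the sign of $u_au_b$. So $\chi$ is constant on $\{\pm1\}^T$, and $z^*_T=0$.

Finally, let $T=Q$ be an additive quadruple. We have $|\hat u|\le4$, $\eta\le\varepsilon$ and $M\eta^4\le\varepsilon^4$. Therefore

$$\prod_tJ\big(\eta|\hat u(\theta_t+\alpha)|\big)=1-\frac{\eta^4}{64}\sum_t|\hat u(\theta_t+\alpha)|^4+O(\varepsilon^2M\eta^4).$$

Moreover, $\mathbb E_\alpha|\hat u(\theta_t+\alpha)|^4=\sum_{i+j=i'+j'}u_iu_ju_{i'}u_{j'}$, and $u_Q$ has coefficient $8$ in this sum. By (4),

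$$z_Q^*=e^{-2}M\eta^4\big(-\tfrac18+O(\varepsilon^2)\big).$$

As $M\eta^4=\varepsilon^4M/K^2$, a small enough $\varepsilon$ completes the proof. $\square$

**Theorem 1** *Let $n\ge16$ and $4\le k\le n$.*

(i) *The root bound satisfies*
$$-O(n^3/k)\ \le\ \min_{z\in\mathrm{SA}_k}f(z)\ \le\ \binom n2-\Omega(n^3/\kappa).$$

(ii) *Every $k$-local tree whose leaves all have nonnegative bounds has at least*
$$2^{\,n-O(\kappa^{1/4}n^{3/4})}$$
*leaves. This applies in particular to every $k$-local tree that proves optimality.*

**Proof** Consider a node $w$ whose free set $U$ has size $m\ge4\sqrt n$. By Cauchy–Schwarz, the equation $i+j=i'+j'$ has at least $m^4/(2n)$ solutions in $U$. At most $4m^2\le m^4/(4n)$ of them have a repeated entry. Each additive quadruple accounts for eight of the others. So $U$ contains at least $m^4/(32n)$ additive quadruples.

Let $\bar f(w)$ be the average of $f$ over the subcube of $w$. By (2) and Proposition 1,

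$$f\big((z^*)^w\big)=\bar f(w)+4\sum_{Q\subseteq U}z_Q^*\ \le\ \bar f(w)-\Omega\Big(\frac{m^4}{\kappa n}\Big), \tag{5}$$

where the sum is over additive quadruples. At the root, this is the upper bound in (i).

For the lower bound in (i), let $z\in\mathrm{SA}_k$ and $\ell=\lfloor k/2\rfloor$. Write $C_d=\sum_jp_j$, where $p_j=s_js_{j+d}$. A sum of at most $\ell$ of the $p_j$ involves at most $k$ variables, so $\mathcal E_z$ is nonnegative on its square. If $n-d\le\ell$, this gives $\mathcal E_z[C_d^2]\ge0$. Otherwise, averaging over all sums of $\ell$ terms shows that the mean of $\mathcal E_z[p_ip_j]$ over $i\ne j$ is at least $-1/(\ell-1)$. In both cases $\mathcal E_z[C_d^2]\ge-n^2/(\ell-1)$, and we sum over $d$.

For (ii), note that the subcubes of the leaves partition $\{\pm1\}^n$. The function $f$ is nonnegative and has mean $\binom n2$. By Markov's inequality, the leaves with $\bar f(w)\le n^2$ cover at least $2^{n-1}$ points. Each of these leaves has a nonnegative bound. By (5), it has $O(\kappa^{1/4}n^{3/4})$ free variables, and the claim follows. $\square$

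Range reduction does not avoid this bound. Fixing a variable because the relaxation excludes its other value amounts to a branching with one pruned child. Recording all such steps multiplies the tree size by $O(n)$. The theorem does not cover arbitrary dense cuts or branching on general disjunctions.

## 4 Spectral inequalities

The cuts of this section express a structural fact: a sequence with a large merit factor uses, in each short interval, essentially only a small fraction of the frequencies.

Let $\Theta=\{\pi m/n:0\le m<2n\}$. For an integer $L$ with $2\le L\le(\log n)^{1/3}$, the *$L$-blocks* are the sets

$$\{j\in[n]:(a-1)n/L<j\le an/L\},\qquad a=1,\dots,L.$$

For a block $I$, let $\mathcal A_I\subset[-1,1]^I$ consist of the vectors $\pm(\cos j\theta)_{j\in I}$ and $\pm(\sin j\theta)_{j\in I}$, $\theta\in\Theta$. Thus $|\mathcal A_I|\le8n$. Let $\gamma$ be the absolute constant supplied by Theorem 2 below, and define the affine function

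$$\rho_L(z)=\sqrt n\,\Big(\frac\gamma L+3e^{2L^3}\frac{f(z)}{n^2}\Big).$$

**Definition 2** Let $I$ be an $L$-block, and let $y\in\mathbb R^I$ satisfy $\langle y,v\rangle\le1$ for all $v\in\mathcal A_I$. The corresponding *spectral inequality* is

$$\sum_{j\in I}y_jz_j\le\rho_L(z). \tag{6}$$

These inequalities use only the original variables and the linearized objective. By Fourier inversion, $\operatorname{conv}\mathcal A_I$ is a full-dimensional symmetric polytope. By polarity, the inequalities (6) for a given $L$-block $I$ are equivalent to the feasibility of

$$(z_j)_{j\in I}=\sum_{v\in\mathcal A_I}\lambda_vv,\qquad\sum_{v\in\mathcal A_I}\lambda_v=\rho_L(z),\qquad\lambda\ge0. \tag{7}$$

The whole family therefore has a linear extended formulation, with real coefficients, that uses $O(n\log n)$ additional variables and constraints.

**Theorem 2** *There is an absolute constant $\gamma>0$ for which all spectral inequalities are valid for* SD, *and hence for* MP.

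We prepare the proof with two lemmas. Fix $z\in\mathrm{SD}$, and let $\mathcal E$ be the complex-linear extension of $\mathcal E_z$. For complex polynomials $p,q$ in $s$ of degree at most two, we have $\mathcal E[|p|^2]\ge0$, and thus

$$|\mathcal E[pq]|^2\le\mathcal E[|p|^2]\ \mathcal E[|q|^2]. \tag{8}$$

Let $A,B$ be trigonometric polynomials in $\theta$ whose coefficients are such polynomials. Define

$$\langle A,B\rangle=\frac1{2\pi}\int_0^{2\pi}\mathcal E\big[A(\theta)\overline{B(\theta)}\big]\,d\theta,\qquad\|A\|=\langle A,A\rangle^{1/2}.$$

This Hermitian form is positive semidefinite. The seminorm $\|A\|$ depends only on $|A|$ and is invariant under translations of $\theta$.

For $t\in\mathbb C$, put

$$G_t(\theta)=\sum_{i,j=1}^ns_is_j\cosh\big(t(i-j)/n\big)\,e^{\mathrm i(i+j)\theta}.$$

For real $\tau$ we have $G_{\mathrm i\tau}(\theta)=S(\theta+\tau/n)\,S(\theta-\tau/n)$. If $S$ had constant modulus and linear phase, this product would not depend on $\tau$. The next lemma shows that a small objective value forces it to vary slowly.

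**Lemma 1** *Let $\Lambda\ge1$, and suppose that $2f(z)\le e^{-2\Lambda}n^2$. Then, for all real $\tau$,*

$$\|G_{\mathrm i\tau}\|\le\sqrt2\,n,\qquad\|G_{\mathrm i\tau}-G_0\|\le6n\tau^2/\Lambda.$$

**Proof** We first show that, whenever $t$ is real or purely imaginary,

$$\|G_t\|^2=n^2+2\sum_{d=1}^{n-1}\mathcal E[C_d^2]\cosh(2td/n). \tag{9}$$

It suffices to prove the corresponding identity for each $s\in\{\pm1\}^n$ and then apply $\mathcal E$. Let $P(\xi)=\sum_js_j\xi^j$, $C_0=n$ and $C_{-d}=C_d$. Then $P(\xi)P(1/\xi)=\sum_dC_d\xi^d$.

For $t=\mathrm i\tau$, we have $|G_t(\theta)|^2=|S(\theta+\tau/n)|^2\,|S(\theta-\tau/n)|^2$. Its mean over $\theta$ is $\sum_dC_d^2e^{2\mathrm i\tau d/n}$.

For real $t$, put $r=e^{t/n}$. Since $P$ has real coefficients,

$$|G_t(\theta)|=\big|P(re^{\mathrm i\theta})P(e^{\mathrm i\theta}/r)\big|=\big|P(re^{\mathrm i\theta})P(e^{-\mathrm i\theta}/r)\big|=\Big|\sum_dC_dr^de^{\mathrm id\theta}\Big|.$$

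The mean of its square is $\sum_dC_d^2r^{2d}$. This proves (9).

Each $\mathcal E[C_d^2]$ is nonnegative, and their sum is $f(z)$. Hence

$$\|G_{\mathrm i\tau}\|\le\sqrt2\,n\quad(\tau\in\mathbb R),\qquad\|G_t\|\le\sqrt2\,n\max\{1,e^{t-\Lambda}\}\quad(t\ge0). \tag{10}$$

Now fix $B$ with $\|B\|\le1$. The function $t\mapsto\langle G_t,B\rangle$ is a linear combination of the functions $\cosh(td/n)$, $0\le d<n$. It therefore equals $\psi(t^2)$, where $\psi$ is entire and $|\psi(\zeta)|e^{-\sqrt{|\zeta|}}$ is bounded. By (10), on the real axis,

$$|\psi(\zeta)|\le\sqrt2\,n\quad(\zeta\le\Lambda^2),\qquad|\psi(\zeta)|\le\sqrt2\,n\,e^{\sqrt{\zeta-\Lambda^2}}\quad(\zeta\ge\Lambda^2).$$

The second bound uses $\sqrt\zeta-\Lambda\le\sqrt{\zeta-\Lambda^2}$.

In the closed upper half-plane, take the continuous branch of $\sqrt{\zeta-\Lambda^2}$ with nonnegative real part. The function $\psi(\zeta)e^{-\sqrt{\zeta-\Lambda^2}}$ is holomorphic in the interior and has growth of order at most $1/2$. Its modulus on the boundary is at most $\sqrt2\,n$. By the Phragmén–Lindelöf principle, the same bound holds throughout the half-plane. The lower half-plane is treated in the same way.

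For $|\zeta|\le\Lambda$, we have $\sqrt{\zeta-\Lambda^2}=\pm\mathrm i\Lambda\sqrt{1-\zeta/\Lambda^2}$, with the principal root on the right. Its real part is at most

$$\Lambda\big|\sqrt{1-\zeta/\Lambda^2}-1\big|\le|\zeta|/\Lambda\le1.$$

So $|\psi(\zeta)-\psi(0)|\le\sqrt2(e+1)n\le6n$ on this disc. The Schwarz lemma gives

$$|\psi(\zeta)-\psi(0)|\le6n|\zeta|/\Lambda\qquad(|\zeta|\le\Lambda).$$

This inequality also holds for real $\zeta\le-\Lambda$, where its left-hand side is at most $2\sqrt2\,n$. We set $\zeta=-\tau^2$ and take the supremum over $B$. $\square$

For $g:\mathbb R\to\mathbb R$, write $S_g(\theta)=\sum_jg(j/n)s_je^{\mathrm ij\theta}$. Fix once and for all a smooth function $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$.

**Lemma 2** *Let $2\le L\le n$, let $a\in\mathbb R$, and let $g(x)=\varphi(Lx-a)$. If $2f(z)\le e^{-2L^3}n^2$, then*

$$\frac1{2n}\sum_{\theta\in\Theta}\big|\mathcal E[S_g(\theta)]\big|=O(\sqrt n/L).$$

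**Proof** Put $b(x)=\varphi((Lx-a)/2)$ and $h=1-b$. Then $gh=0$ and $S=S_b+S_h$. By Fourier inversion,

$$g(x)=\int e^{\mathrm i\alpha x}\,d\mu(\alpha),\qquad h(x)=\int e^{\mathrm i\beta x}\,d\nu(\beta)$$

for complex measures $\mu$ and $\nu$. Since $\varphi$ is a fixed smooth function of compact support, $|\mu|$ and $|\nu|$ have total mass $O(1)$ and second moment $O(L^2)$.

*Disjoint windows have a small product.* From $S_g(\theta)=\int S(\theta+\alpha/n)\,d\mu(\alpha)$ and the analogous formula for $h$, we get

$$S_g(\theta)S_h(\theta)=\iint G_{\mathrm i(\alpha-\beta)/2}\Big(\theta+\frac{\alpha+\beta}{2n}\Big)\,d\mu(\alpha)\,d\nu(\beta). \tag{11}$$

If we replace $G_{\mathrm i(\alpha-\beta)/2}$ by $G_0$, the right-hand side becomes

$$\sum_{i,j}s_is_j\,g\Big(\frac{i+j}{2n}\Big)h\Big(\frac{i+j}{2n}\Big)e^{\mathrm i(i+j)\theta}=0.$$

Subtracting, and applying Lemma 1 with $\Lambda=L^3$, gives

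$$\|S_gS_h\|\le\frac{6n}{L^3}\iint\frac{(\alpha-\beta)^2}4\,d|\mu|(\alpha)\,d|\nu|(\beta)=O(n/L). \tag{12}$$

Identity (11) with $g$ in place of $h$, together with the first bound of Lemma 1, also gives $\|S_g^2\|=O(n)$.

*The remaining norms.* Let $D=|S|^2-n$. By (1), $\|D\|\le e^{-L^3}n\le n/L$. By Parseval's identity, $\|S\|^2=n$, while $\|S_g\|^2$ and $\|S_b\|^2$ are $O(n/L)$. Consequently,

$$\|S_gS\|^2=n\|S_g\|^2+\langle|S_g|^2,D\rangle\le n\|S_g\|^2+\|S_g^2\|\,\|D\|=O(n^2/L). \tag{13}$$

*Conclusion.* We have the identity

$$nS_g=(S_gS)\,\overline{S_b}+(S_g\overline{S_h})\,S-S_gD.$$

At each $\theta\in\Theta$, apply $\mathcal E$ and use (8) on the three products. Then average over $\Theta$ and use Cauchy–Schwarz again. The squared modulus of each of the six factors is a trigonometric polynomial of degree less than $2n$, so its average over $\Theta$ equals its mean over $[0,2\pi)$. We obtain

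$$n\cdot\frac1{2n}\sum_{\theta\in\Theta}\big|\mathcal E[S_g(\theta)]\big|\le\|S_gS\|\,\|S_b\|+\|S_gS_h\|\,\|S\|+\|S_g\|\,\|D\|.$$

By (12), (13) and the bounds above, each term on the right is $O(n^{3/2}/L)$. $\square$

**Proof of Theorem 2** Let $z\in\mathrm{SD}$, let $I$ be the $a$th $L$-block, and let $y$ be as in Definition 2. Then $|\hat y(\theta)|\le\sqrt2$ for all $\theta\in\Theta$. If $g(j/n)=1$ for all $j\in I$, discrete Fourier inversion gives

$$\sum_{j\in I}y_jz_j=\frac1{2n}\sum_{\theta\in\Theta}\mathcal E[S_g(\theta)]\,\overline{\hat y(\theta)}\ \le\ \frac{\sqrt2}{2n}\sum_{\theta\in\Theta}\big|\mathcal E[S_g(\theta)]\big|. \tag{14}$$

Suppose first that $2f(z)\le e^{-2L^3}n^2$, and take $g(x)=\varphi(Lx-a)$. By Lemma 2, (14) is at most $\gamma\sqrt n/L$ for an absolute constant $\gamma$. Since $f(z)\ge0$, inequality (6) holds.

Otherwise, take $g=1$. Then (14) is at most $\sqrt2\,\|S\|=\sqrt{2n}$, whereas $\rho_L(z)\ge\frac32\sqrt n$. $\square$

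## 5 Spectral inequalities in a branch-and-cut algorithm

Write

$$\omega(F)=\big(\log(2+F)\big)^{-1/4}.$$

We show that one small set of sequences meets every subcube that the spectral inequalities fail to prune. This is why the branching rule plays no role.

**Proposition 2** *For $0<F\le n^2$, there is a set $\mathcal C\subseteq\{\pm1\}^n$ of size $2^{O(n\omega(F))}$ with the following property. Let $w$ be a partial assignment. Suppose that some $z$ satisfies the spectral inequalities, has $z_j=w_j$ for all fixed $j$, and has $f(z)\le n^2/(2F)$. Then the subcube of $w$ meets $\mathcal C$.*

**Proof** If $F<e^{24}$, take the whole cube. Otherwise, put

$$L=\Big\lfloor\big(\tfrac13\log F\big)^{1/3}\Big\rfloor,\qquad\lambda=\frac{(\gamma+1)\sqrt n}{L},\qquad q=\lceil2\lambda^2\log L\rceil.$$

Then $2\le L\le(\log n)^{1/3}$.

Let $\mathcal N$ be the set of $x\in\mathbb R^n$ whose restriction to each $L$-block $I$ is $\lambda/q$ times a sum of $q$ elements of $\mathcal A_I$, with repetitions allowed. Let $\mathcal C$ consist of the sign vectors within Hamming distance $n/L$ of $\operatorname{sign}(x)$ for some $x\in\mathcal N$. Here $\operatorname{sign}(0)=1$.

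We have $q\ge n/L^2$ and $qL=O(n\log L/L)$. Therefore

$$|\mathcal C|\le\binom{8n+q}q^{L}(eL)^{n/L}\le(9eL^2)^{qL}(eL)^{n/L}=2^{O(n\log^2L/L)}.$$

Since $\log^2L/L=O(L^{-3/4})=O(\omega(F))$, this is the stated bound.

Now let $w$ and $z$ be as in the statement. As $F\ge e^{3L^3}$, we have

$$3e^{2L^3}f(z)/n^2\le\tfrac32e^{-L^3}\le1/L,$$

so $\rho_L(z)\le\lambda$. By (7) and the symmetry of $\mathcal A_I$, the vector $(z_j/\lambda)_{j\in I}$ is the mean of a probability distribution on $\mathcal A_I$.

In each block, draw $q$ independent samples from this distribution. They define a random $x\in\mathcal N$ with $\mathbb Ex_j=z_j$ for all $j$. For a fixed variable $j$, the quantity $w_jx_j$ is an average of $q$ independent variables in $[-\lambda,\lambda]$, each of mean $1$. Hoeffding's inequality gives

$$\Pr[w_jx_j\le0]\le e^{-q/(2\lambda^2)}\le1/L.$$

Hence, for some $x\in\mathcal N$, the vector $\operatorname{sign}(x)$ disagrees with $w$ in at most $n/L$ fixed variables. Correcting those entries gives a point of $\mathcal C$ in the subcube of $w$. $\square$

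**Theorem 3** *Consider a search tree, with an arbitrary rule for choosing branching variables, in which every relaxation $R(w)$ satisfies the spectral inequalities. For $0<F\le n^2$, at most $2^{O(n\omega(F))}$ nodes have bound at most $n^2/(2F)$. In particular, best-first search solves LABS with $2^{O(n\omega(F_n))}$ nodes.*

**Proof** Apply Proposition 2 with $F/2$ in place of $F$, noting that $\omega(F/2)=O(\omega(F))$. Every node $w$ under consideration has a point $z\in R(w)$ with $f(z)\le n^2/F$, so its subcube meets $\mathcal C$. Distinct nodes of the same depth have disjoint subcubes. There are therefore at most $(n+1)|\mathcal C|$ such nodes. Since $F\le n^2$, the factor $n+1$ is absorbed in the exponent.

Best-first search always processes an open node of least bound. Until it terminates, some open node has bound at most $f_n^*$. So it branches only at nodes with bound at most $f_n^*=n^2/(2F_n)$. Finally, $F_n\le n^2$ because $C_{n-1}^2=1$. $\square$

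By Theorem 2, this result applies both to the linear formulation (7) and to the relaxations $\mathrm{SD}(w)$. The latter have rational data, so we use them to bound the running time.

**Corollary 1** *For an integer $\tau\ge1$, all sequences with $f(s)\le\tau$ can be listed deterministically in time $2^{O(n\omega(n^2/(2\tau)))}$. All optimal solutions of LABS can be found deterministically in time $2^{O(n\omega(F_n))}$, without knowledge of $F_n$.*

**Proof** In the coordinates indexed by sets of free variables, $\mathrm{SD}(w)$ is defined by the positive semidefiniteness of a moment matrix of order $N=O(n^2)$. This matrix has unit diagonal, and its other entries are the coordinates themselves. The feasible set therefore contains the box with sides $[-1/N,1/N]$ and lies in the box with sides $[-1,1]$. The ellipsoid method [12] computes, in polynomial time, a lower estimate of the node bound with additive error at most $1$.

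Branch in any fixed order, discard each node whose estimate exceeds $\tau$, and evaluate complete assignments exactly. No sequence with $f(s)\le\tau$ is lost. Every node at which we branch has bound at most $\tau+1\le2\tau$. Theorem 3, with $F=n^2/(4\tau)$, gives the first claim.

For the second claim, run this procedure for $\tau=1,2,\dots$ until the list is nonempty. There are $f_n^*\le\binom n2$ rounds. Since $\omega$ is decreasing, each takes time $2^{O(n\omega(F_n))}$. $\square$

In particular, at most $2^{O(n\omega(F))}$ sequences of length $n$ have merit factor at least $F$.

**Corollary 2** *Given Theorem A, LABS can be solved exactly in deterministic time $2^{o(n)}$. Moreover, for every rule for choosing branching variables, best-first search with spectral inequalities uses $2^{o(n)}$ nodes. By contrast, every $k$-local tree that proves optimality has $2^{n-o(n)}$ nodes when $k=o(n/\log^3n)$.*

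**Proof** By Theorem A and (1), we have $2f_n^*\le9\varepsilon^2n^2$ for every $\varepsilon\in(0,1)$ and all large $n$. Hence $\omega(F_n)\to0$. The three claims follow from Corollary 1, Theorem 3 and Theorem 1. $\square$

We close with the limitations of these results. Spectral inequalities restrict the search substantially only at merit factors far above those of the lengths solved so far, and we have made no numerical experiments. Theorem A, as quoted, gives no rate for $F_n$, so Corollary 2 gives no rate for the $o(n)$ term in its upper bounds. Any explicit lower bound on $F_n$ would supply one through Corollary 1. Finally, our theorems concern the full-range problem, and we have not determined the tree size for instances with a shorter interaction range.

## References

1. Bao, X., Khajavirad, A., Sahinidis, N.V., Tawarmalani, M.: Global optimization of nonconvex problems with multilinear intermediates. Math. Program. Comput. **7**, 1–37 (2015)
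2. Bernasconi, J.: Low autocorrelation binary sequences: statistical mechanics and configuration space analysis. J. Physique **48**, 559–567 (1987)
3. Branch and bound with dual certificates for low autocorrelation binary sequences, with the optimal sequences of lengths 67–71. Preprint, arXiv:2612.40087
4. Charikar, M., Makarychev, K., Makarychev, Y.: Integrality gaps for Sherali–Adams relaxations. In: Proceedings of STOC, pp. 283–292 (2009)
5. Del Pia, A., Khajavirad, A.: The running intersection relaxation of the multilinear polytope. Math. Oper. Res. **46**, 1008–1037 (2021)
6. Del Pia, A., Khajavirad, A.: The complete edge relaxation for binary polynomial optimization. Preprint, arXiv:2507.12831
7. Del Pia, A., Khajavirad, A., Sahinidis, N.V.: On the impact of running intersection inequalities for globally solving polynomial optimization problems. Math. Program. Comput. **12**, 165–191 (2020)
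8. Dey, S.S., Dubey, Y., Molinaro, M.: Lower bounds on the size of general branch-and-bound trees. Math. Program. **198**, 539–559 (2023)
9. Elloumi, S., Lambert, A., Lazare, A.: Solving unconstrained 0-1 polynomial programs through quadratic convex reformulation. J. Glob. Optim. **80**, 231–248 (2021)
10. Erdélyi, T.: The phase problem of ultraflat unimodular polynomials: the resolution of the conjecture of Saffari. Math. Ann. **321**, 905–924 (2001)
11. Golay, M.J.E.: The merit factor of long low autocorrelation binary sequences. IEEE Trans. Inf. Theory **28**, 543–549 (1982)
12. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
13. Haviv, I., Regev, O.: The restricted isometry property of subsampled Fourier matrices. In: Proceedings of SODA (2016). arXiv:1507.01768
14. Jeroslow, R.G.: Trivial integer programs unsolvable by branch-and-bound. Math. Program. **6**, 105–109 (1974)
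15. Laurent, M.: A comparison of the Sherali–Adams, Lovász–Schrijver, and Lasserre relaxations for 0–1 programming. Math. Oper. Res. **28**, 470–496 (2003)
16. OpenAI: Ultraflat real Littlewood polynomials. Preprint, github.com/openai/math (2026)
17. Packebusch, T., Mertens, S.: Low autocorrelation binary sequences. J. Phys. A **49**, 165001 (2016)
18. Pisier, G.: Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle 1980–1981, Exposé 5. École Polytechnique (1981)
19. POLIP: Library for polynomially constrained mixed-integer programming (2014). http://polip.zib.de
20. Shaydulin, R., et al.: Evidence of scaling advantage for the quantum approximate optimization algorithm on a classically intractable problem. Sci. Adv. **10** (2024)
21. Sherali, H.D., Adams, W.P.: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math. **3**, 411–430 (1990)
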